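# Last-iterate rates of the constant-step extragradient scheme for a finite family of monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A_1,\dots,A_N$, $N\ge2$, be $L$-Lipschitz monotone mappings whose variational inequalities on a closed convex subset of a real Hilbert space have a common solution. The scheme of Alghamdi, Shahzad and Zegeye averages one extragradient step for each mapping and adds a viscosity term built from a $\rho$-contraction. We study the dimension-free worst-case residual of its $n$th iterate, for constant weights, a constant step $\gamma<1/L$ and viscosity parameters $\alpha_k=a/(k+b)$. If $a(1-\rho)>1$ and $\gamma L\ge n^{-1/2}$, we bound this residual above and below by
$$\sup_{j\ge0}\ (\gamma L)^{j-1}n^{-1/2^{j+1}},$$
up to constant factors in front and in $\gamma L$. If $a=0$, the same holds with $\sqrt n$ in place of $n$. Consequently the best constant step, chosen with knowledge of $n$, gives exactly the order $n^{-1/4}$ in the first case and $n^{-1/8}$ in the second. For a step independent of $n$, the worst case lies between two powers of $1/\log n$, both with exponent $\log_2(1/(\gamma L))+O(1)$.

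*Keywords:* Common solution, extragradient method, last iterate, monotone mapping, variational inequality.
*2020 MSC:* 47H05, 47J20, 65K15.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$. We consider mappings $A:C\to H$ that are *monotone* and *$L$-Lipschitz*, that is,
$$\langle Ax-Ay,x-y\rangle\ge0,\qquad \|Ax-Ay\|\le L\|x-y\|\qquad(x,y\in C).$$
We write $VI(C,A)$ for the set of $p\in C$ such that $\langle Ap,x-p\rangle\ge0$ for all $x\in C$.

The classical method for finding such a point is the extragradient method of Korpelevich [10],
$$y_k=P_C[x_k-\gamma Ax_k],\qquad x_{k+1}=P_C[x_k-\gamma Ay_k].\tag{1.1}$$
With a suitable fixed step, the residual of its $n$th iterate is $O(n^{-1/2})$. This was proved by Gorbunov, Loizou and Gidel [7] for $C=H$, and by Cai, Oikonomou and Zheng [3] under constraints. It matches a lower bound of Golowich et al. [6]. Anchored variants of (1.1) reach $O(1/n)$; see Yoon and Ryu [16] and Chen [5].

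Now let $A_1,\dots,A_N$ be such mappings, with $\mathcal F=\bigcap_iVI(C,A_i)\neq\emptyset$. Strongly convergent methods for common solution problems of this kind appear in [4, 8]. Alghamdi, Shahzad and Zegeye [1] proposed a scheme which, with constant step and weights, reads
$$\begin{cases}y_{k,i}=P_C[x_k-\gamma A_ix_k],\qquad i=1,\dots,N,\\ x_{k+1}=\alpha_kf(x_k)+(1-\alpha_k)\Big(\omega_0x_k+\sum_{i=1}^N\omega_iP_C[x_k-\gamma A_iy_{k,i}]\Big).\end{cases}\tag{1.2}$$
Here $f:C\to C$ is a $\rho$-contraction. Their theorem concerns strong convergence and gives no rate, and we know of no last-iterate rate for (1.2) with $N\ge2$.

The closest quantitative results treat stochastic methods. Yoon et al. [15] bound residuals of a stochastic extragradient method for monotone mappings with a common zero. For smooth convex functions with a common minimizer, Attia et al. [2] bound the expected excess value at the last iterate of stochastic gradient descent by $O(n^{-1+\gamma L/2})$. In their setting, tuning the step recovers the single-function rate up to a logarithm.

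This suggests the following question. *How much of the last-iterate rate of (1.1) survives when the steps of several variational inequalities are averaged, and can a smaller step restore it?*

To state the answer, fix $N\ge2$ and weights $\omega_0\ge0$, $\omega_1,\dots,\omega_N>0$ with sum $1$. Fix also $\rho\in[0,1)$ and
$$\alpha_k=\frac a{k+b},\qquad 0\le a<b.$$
The choice $a=0$ gives the plain parallel extragradient method. Put
$$\operatorname{res}(x)=\gamma^{-1}\max_i\|x-P_C[x-\gamma A_ix]\|,$$
which equals $\max_i\|A_ix\|$ when $C=H$. For $\sigma\in(0,1)$ define
$$\mathcal R_n(\sigma)=\sup\frac{\operatorname{res}(x_n)}{LR}.$$
The supremum runs over all $H,C,A_i,f,x_0$ as above with $\gamma L=\sigma$, and all $R>0$ for which some $p\in\mathcal F$ satisfies
$$\|x_0-p\|\le R,\qquad\|f(p)-p\|\le(1-\rho)R.\tag{1.3}$$

We prove two-sided bounds for $\mathcal R_n(\sigma)$ that are uniform in $n$ and $\sigma$. They show that no fixed step gives a polynomial worst-case rate. They also show that $\inf_\sigma\mathcal R_n(\sigma)$ has exact order $n^{-1/4}$ if $a(1-\rho)>1$, and $n^{-1/8}$ if $a=0$. The upper bounds allow arbitrary $C$. The lower bounds hold already for $C=H$, constant $f$ and any $N\ge2$.

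## 2. Preliminaries

Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $N$, the weights, $a$, $b$ and $\rho$. Replacing $A_i$ by $\gamma A_i$, we take $\gamma=1$ and $L=\sigma$. The dilation $A\mapsto cA(\cdot/c)$ preserves monotonicity and Lipschitz constants, so in upper bounds we take $R=1$. Put
$$d_i(x)=x-P_C[x-A_ix],\qquad Dx=\big(\sqrt{\omega_i}\,d_i(x)\big)_{i=1}^N\in H^N,$$
$$Tx=\omega_0x+\sum_{i=1}^N\omega_iP_C[x-A_i(x-d_i(x))].$$
Then $\|Dx\|\asymp\operatorname{res}(x)$, and (1.2) becomes $x_{k+1}=\alpha_kf(x_k)+(1-\alpha_k)Tx_k$.

The first lemma compares two arbitrary points. Estimate (2.3) in its proof is the relative-error property of (1.1) found by Monteiro and Svaiter [11].

**Lemma 2.1.** *For $x,x'\in C$,*
$$\|Tx-Tx'\|^2+\|Dx-Dx'\|^2\le\|x-x'\|^2+\sigma^2(\|Dx\|+\|Dx'\|)^2,\tag{2.1}$$
$$\Big\|x-Tx-\sum_i\omega_id_i(x)\Big\|\le\sigma\|Dx\|.\tag{2.2}$$

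*Proof.* Fix $A=A_i$ and put $d=d_i(x)$, $y=x-d$, $u=P_C[x-Ay]$ and $e=y-u$. The vector $\nu=x-Ay-u$ is normal to $C$ at $u$, so $\varepsilon:=\langle\nu,u-y\rangle\ge0$. Since $\langle x-Ax-y,u-y\rangle\le0$,
$$\varepsilon\le\langle Ax-Ay+e,-e\rangle\le\sigma\|d\|\|e\|-\|e\|^2.$$
Hence
$$\|e\|^2+2\varepsilon\le\sigma^2\|d\|^2.\tag{2.3}$$
As $x-u=d+e$, this gives (2.2).

Let primes refer to $x'$ and let $\Delta$ denote differences. We have $d+e=Ay+\nu$ and $\langle\nu,y-y'\rangle\ge-\varepsilon$. Monotonicity therefore gives $\langle\Delta d+\Delta e,\Delta y\rangle\ge-\varepsilon-\varepsilon'$. By (2.3),
$$\|\Delta x\|^2-\|\Delta u\|^2=2\langle\Delta d+\Delta e,\Delta y\rangle+\|\Delta d\|^2-\|\Delta e\|^2\ge\|\Delta d\|^2-\sigma^2(\|d\|+\|d'\|)^2.$$
Convexity of $\|\cdot\|^2$ and Minkowski's inequality yield (2.1). □

Along (1.2) we write
$$D_k=Dx_k,\qquad r_k=\|D_k\|,\qquad w_h(k)=\|x_k-x_{k-h}\|^2.$$
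Part (iv) below adapts the recursion that Sabach and Shtern [13] used for nonexpansive mappings.

**Lemma 2.2.** *Let $R=1$.*

*(i) The points $x_k$, $Tx_k$, $f(x_k)$ lie within distance $1$ of $p$, and $(1-\sigma^2)\sum_{l\le k\le4l}r_k^2\lesssim1$ for every $l\ge0$.*

*(ii) $\|x_{k+1}-x_k+\sum_i\omega_id_i(x_k)\|\le\sigma r_k+2\alpha_k$.*

*(iii) For $1\le h\le k/2$,*
$$w_h(k+1)+(1-\alpha_k)\|D_k-D_{k-h}\|^2\le w_h(k)+2\sigma^2(r_k^2+r_{k-h}^2)+O(h/k^2).$$

*(iv) If $\sigma\le\frac12$ and $a(1-\rho)>1$, then $w_h(k)\lesssim\sigma^2+h^2/k^2$ for $1\le h\le k/2$.*

*Proof.* Taking $x'=p$ in (2.1) gives $\|Tx-p\|^2\le\|x-p\|^2-(1-\sigma^2)\|Dx\|^2$. Together with (1.3), this proves the first claim by induction. It also gives
$$\|x_{k+1}-p\|^2\le\alpha_k+\|x_k-p\|^2-(1-\sigma^2)r_k^2,$$
and summation completes (i). Part (ii) follows from (2.2).

Next,
$$\begin{aligned}x_{k+1}-x_{k+1-h}={}&\alpha_k\big(f(x_k)-f(x_{k-h})\big)+(1-\alpha_k)(Tx_k-Tx_{k-h})\\&+(\alpha_k-\alpha_{k-h})\big(f(x_{k-h})-Tx_{k-h}\big).\end{aligned}$$
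The first line on the right has norm at most $2$, and the second has norm $O(h/k^2)$. Convexity and (2.1) give (iii).

For (iv), put $q_k=1-(1-\rho)\alpha_k$ and $\xi_k=\sigma^2(r_k+r_{k-h})^2$. The same identity gives
$$\sqrt{w_h(k+1)}\le q_k\sqrt{w_h(k)+\xi_k}+O(h/k^2).$$
By induction, $\sqrt{w_h(k)}\le\sqrt{P_k}+Q_k$, where $P_{2h}=0$, $Q_{2h}=2$ and
$$P_{k+1}=q_k^2(P_k+\xi_k),\qquad Q_{k+1}=q_kQ_k+O(h/k^2).$$
We have $\prod_{i\le l<k}q_l\lesssim(i/k)^{a(1-\rho)}$, and the exponent exceeds $1$. Hence $Q_k\lesssim h/k$ and
$$P_k\lesssim\sigma^2\sum_{2h\le i<k}(i/k)^2(r_i^2+r_{i-h}^2)\lesssim\sigma^2,$$
where the last step applies (i) to dyadic blocks. □

**Lemma 2.3.** *Let $c>0$, $E\subset H$, and let $B:E\to H$ satisfy $\|Bx-By\|^2\le c\langle Bx-By,x-y\rangle$. Then $B$ extends to $H$ with the same property. The extension is monotone and $c$-Lipschitz.*

The hypothesis says that $I-2B/c$ is nonexpansive, so this is the Kirszbraun–Valentine theorem [9, 14]. Its use for building worst-case examples is standard; see [12].

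The last lemma rests on the classical fact that the self-commutator of the unilateral shift has rank one. We write $(g\otimes g)x=\langle g,x\rangle g$.

**Lemma 2.4.** *There are a bounded operator $G$ on $l^2$ and vectors $g,\varphi$ such that $G-g\otimes g$ is skew-adjoint, $\sup_{t\in\mathbb R}\|e^{tG}\|<\infty$, and $\chi(t)=\langle g,e^{tG}\varphi\rangle$ satisfies*
$$\chi'\le-\tfrac3{16}\ \text{ on }[0,2],\qquad\chi(1)\ge\tfrac12,\qquad|\chi(t)|\le\frac4{\pi(1+t)}\quad(t\ge0).$$

*Proof.* Let $V$ be the unilateral shift and $v_0$ the first basis vector. Put $\Sigma=V-V^*$ and $M=3I+V+V^*\ge I$. Then
$$M\Sigma-\Sigma M=2(V^*V-VV^*)=2v_0\otimes v_0.$$
Take
$$G=\tfrac12M^{1/2}\Sigma M^{-1/2},\qquad g=(2M)^{-1/2}v_0,\qquad\varphi=(2M)^{1/2}e^{\Sigma/2}v_0.$$
Then $G+G^*=2g\otimes g$, and $e^{tG}$ is similar to an orthogonal group. Moreover $\chi(t)=s(\frac{1+t}2)$, where $s(u)=\langle v_0,e^{u\Sigma}v_0\rangle$.

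Counting paths shows that $\langle v_0,\Sigma^kv_0\rangle$ vanishes for odd $k$, and equals $(-1)^l$ times the $l$th Catalan number for $k=2l$. Hence
$$s(u)=\frac1{2\pi}\int_{-2}^2\cos(uy)\sqrt{4-y^2}\,dy.$$
This density has second moment $1$ and fourth moment $2$. Thus $s(1)\ge\frac12$, and $-s'(u)\ge u-u^3/3\ge\frac38$ on $[\frac12,\frac32]$. Its total variation is $2/\pi$, so integration by parts gives $|s(u)|\le2/(\pi u)$. □

## 3. Main Result

For $m\ge1$ and $t>0$ put
$$\Phi_m(t)=\sup_{j\ge0}\,t^jm^{-1/2^{j+1}}=\sup\{m^{-1/2},\ tm^{-1/4},\ t^2m^{-1/8},\dots\}.$$

**Theorem 3.1.** *Let $N\ge2$, and let the weights and $\alpha_k=a/(k+b)$ be as in Section 1. Put $m=n$ if $a(1-\rho)>1$, and $m=\sqrt n$ if $a=0$. There are constants $0<c_1<1<c_2$, depending only on $N$, the weights, $a$, $b$ and $\rho$, such that for all $n\ge1$ and $\sigma\in(0,1)$,*
$$c_1\min\Big\{1,\frac{\Phi_m(c_1\sigma)}\sigma\Big\}\le\mathcal R_n(\sigma)\le c_2\frac{\Phi_m(c_2\sigma)}\sigma.\tag{3.1}$$
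*If $0<a(1-\rho)\le1$, the lower bound holds with $m=n$ and the upper bound with $m=\sqrt n$. The lower bounds are realized with $C=H$ separable, $A_i0=0$ and $f\equiv x_0$.*

*Proof.* **Part I: the upper bound.** The argument is a dyadic iteration in the style of Campanato. Since $\Phi_m(t)=\infty$ for $t>1$, we may assume $\sigma\le\frac12$. By Lemma 2.2(i) we may also assume that $n\ge64$ and that $\alpha_k\le\frac12$ for $k\ge n/2$.

In this part $\tau$ and $\tau'$ are powers of $2$ not exceeding $n/2$. Put
$$E(\tau)=\sum_{n-\tau<k\le n}r_k^2\lesssim1,\qquad\bar r(\tau)=\sqrt{E(\tau)/\tau}.$$
We must bound $r_n=\bar r(1)$.

*Step 1: residuals on neighbouring scales.* Let $\tau\le n/4$. The number $\bar r(2\tau)$ is at least the smaller of the quadratic means of $r_k$ over the last two blocks of length $\tau$. Therefore
$$\bar r(\tau)-\bar r(2\tau)\le\Big(\frac1\tau\sum_{n-\tau<k\le n}(r_k-r_{k-\tau})^2\Big)^{1/2}.$$
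Summing Lemma 2.2(iii) with $h=\tau$ gives
$$\bar r(\tau)-\bar r(2\tau)\lesssim\tau^{-1/2}\big(w_\tau(n-\tau+1)+\sigma^2E(2\tau)+\tau^2/n^2\big)^{1/2}.\tag{3.2}$$

*Step 2: displacements on neighbouring scales.* Let $\tau_0\asymp\sqrt n$ be the largest power of $2$ with $64\tau_0^2\le n$. For $\tau\le\tau_0$ put
$$U(\tau)=\max\{w_h(k):1\le h\le\tau,\ n-4\tau^2\le k\le n\},\qquad F(\tau)=\sigma^2E(32\tau^2)+\tau^3/n^2.$$
We claim that
$$U(\tau)\le\tfrac13U(2\tau)+O(F(\tau))\qquad(\tau<\tau_0).\tag{3.3}$$

Fix $h\le\tau$. For $n-16\tau^2\le k\le k'\le n$, Lemma 2.2(iii) gives
$$w_h(k')+\tfrac12\sum_{k\le l<k'}\|D_l-D_{l-h}\|^2\le w_h(k)+O(F(\tau)).\tag{3.4}$$
Put $\xi_l=x_l-x_{l-h}$. By Lemma 2.2(ii),
$$\|\xi_{l+1}-\xi_l\|\le\|D_l-D_{l-h}\|+\sigma(r_l+r_{l-h})+O(1/n).$$
With (3.4), this gives
$$\sum_{n-16\tau^2\le l<n-4\tau^2}\|\xi_{l+1}-\xi_l\|^2\le4U(2\tau)+O(F(\tau)).$$
Split this sum into $12\tau$ blocks of length $\tau$, and let $k$ be the first index of a block with the least sum. By the Cauchy–Schwarz inequality,
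$$\|\xi_{k+h}-\xi_k\|^2\le\tfrac13U(2\tau)+O(F(\tau)).$$
Also $\|\xi_{k+h}+\xi_k\|^2=w_{2h}(k+h)\le U(2\tau)$. The parallelogram law now shows that one of $w_h(k)$ and $w_h(k+h)$ is at most $\frac13U(2\tau)+O(F(\tau))$. Since $k+h\le n-4\tau^2$, (3.4) proves (3.3).

*Step 3: a closed inequality.* Put $\bar U(\tau)=\sqrt{U(\tau)/\tau}$. For $\tau<\tau_0$, (3.3) and (3.2) give
$$\bar U(\tau)\le\sqrt{2/3}\,\bar U(2\tau)+O\big(\sqrt{F(\tau)/\tau}\big),\qquad\bar r(\tau)-\bar r(2\tau)\lesssim\bar U(\tau)+\sqrt{F(\tau)/\tau}.$$
Here $\sqrt{F(\tau)/\tau}\lesssim\sigma\sqrt\tau\,\bar r(32\tau^2)+\tau/n$. Define
$$(\mathcal Jv)(\tau)=\sum_{\tau\le\tau'<\tau_0}\sqrt{\tau'}\,v(32\tau'^2).$$
Summing both recursions, we obtain
$$\bar r(\tau)\lesssim n^{-1/2}+\bar r(\tau_0)+\bar U(\tau_0)+\sigma(\mathcal J\bar r)(\tau)\qquad(\tau\le\tau_0).\tag{3.5}$$

Put $\eta_\mu(\tau)=\max\{\tau,\mu\}^{-1/2}$. We always have $\bar r(\tau)\lesssim\tau^{-1/2}$ and $\bar U(\tau_0)\lesssim n^{-1/4}$. Hence, at every $\tau$,
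$$\bar r\lesssim\eta_{\sqrt n}+\sigma\mathcal J\bar r.\tag{3.6}$$

Suppose that $a(1-\rho)>1$. Then Lemma 2.2(iv) gives $\bar U(\tau_0)\lesssim\sigma n^{-1/4}+n^{-1/2}$. It also bounds the right side of (3.2) by $O(\sigma\tau^{-1/2}+\sqrt\tau/n)$. Summing down from the largest scale yields $\bar r(\tau)\lesssim n^{-1/2}+\sigma\tau^{-1/2}$. In this case (3.5) therefore gives, at every $\tau$,
$$\bar r\lesssim\eta_n+\sigma\eta_{\sqrt n}+\sigma\mathcal J\bar r.\tag{3.7}$$

*Step 4: iteration.* For $\mu\ge1$,
$$\sqrt{\tau'}\,\eta_\mu(32\tau'^2)\le\min\{\tau'^{-1/2},(\tau'/\mu)^{1/2}\}.$$
Summing two geometric series gives $\mathcal J\eta_\mu\lesssim\eta_{\sqrt\mu}$. The linear operator $\mathcal J$ preserves order. It is nilpotent, because $(\mathcal Jv)(\tau)$ involves only arguments larger than $\tau$. Iterating (3.6) or (3.7), we find a constant $c$ such that
$$r_n\lesssim\sum_{j\ge0}(c\sigma)^jm^{-1/2^{j+1}}\le2\Phi_m(2c\sigma),$$
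with $m=\sqrt n$ or $m=n$, respectively. This proves the upper bound.

**Part II: the lower bound.** Here $m=n$ if $a>0$, and $m=\sqrt n$ if $a=0$.

The example has levels $0,\dots,J$. Each level has a transversal part, in which the $N$ mappings produce residuals that cancel in the average. Level $j-1$ produces a residual during the last $n_{j-1}$ steps. Predictor and corrector may differ by $\sigma$ times this residual, and we use that difference to set level $j$ in motion. Level $j$ then releases its energy within $n_j\approx\sqrt{n_{j-1}}$ steps.

*Step 5: the linear part.* Put $\theta=\sigma/4$ and $\lambda=\sum_{i\ge1}\omega_i$. Since $N\ge2$, we can fix nonzero reals $s_i$ with
$$\sum_{i=1}^N\omega_is_i=0,\qquad\sum_{i=1}^N\omega_is_i^2=\lambda.\tag{3.8}$$
We shall choose four constants, in this order: $M_0$ large, $M$ large, $\delta$ small, $\Lambda$ large. Implied constants never depend on $j$ or $J$. In Steps 5–9 they do not depend on $M$, $\delta$ or $\Lambda$.

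Put $n_0=\lceil n/2\rceil$ if $a>0$, and $n_0=\lceil M_0\sqrt n\rceil$ if $a=0$. Put $n_j=\lceil\sqrt{n_{j-1}}\rceil$. Then $n_j=\lceil n_0^{1/2^j}\rceil\asymp m^{1/2^j}$. Let $J\ge0$ satisfy
$$\theta^2n_J\ge\Lambda.\tag{3.9}$$
For large $\Lambda$, this makes $n$ and $n_0,\dots,n_J$ large, makes the ratios $n_j/n_{j-1}$ small, and ensures $n_0\le\lceil n/2\rceil$.

Let $X_j=l^2$, with $G$ and $g$ from Lemma 2.4. The one exception is $j=0$, $a>0$, where we take $X_0=\mathbb R$ and $G=g=1$. Let $Z_j=\mathbb R\oplus X_j$, $\varepsilon_0=0$ and $\varepsilon_j=n_{j-1}^{-1/2}$. Define $K_j:X_j\to Z_j$ and operators $S_j,W_j$ on $X_j$ by
$$K_ju=\Big(\frac{\langle g,u\rangle}{\sqrt{2\lambda n_j}},\ \varepsilon_ju\Big),\qquad S_j=\frac{G-g\otimes g}{\lambda n_j}+K_j^*K_j,\qquad W_j=I-\lambda(S_j-S_j^2+K_j^*K_j).$$
Since $\varepsilon_j\le2/n_j$,
$$\|K_j\|^2+\|S_j\|\lesssim n_j^{-1},\qquad W_j=I-\frac G{n_j}-2\lambda\varepsilon_j^2I+\lambda S_j^2=e^{-G/n_j}+O(n_j^{-2}).\tag{3.10}$$
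Let $X,Z,K,S,W$ be the direct sums over $0\le j\le J$, and let $H=X\oplus Z$.

*Step 6: the trajectory.* Put $\beta_j=(\delta\theta)^j$. We define $u_k^j,h_k^j,e_k^j\in X_j$ for $0\le k\le n$.

On level $0$, put $h_k^0=e_k^0=0$. If $a>0$, put $u_0^0=1$ and $u_{k+1}^0=\alpha_k+(1-\alpha_k)W_0u_k^0$. If $a=0$, put $u_k^0=W_0^{k-n}\varphi$. In the latter case $W_0^{-1}=e^{G/n_0}+O(n_0^{-2})$. Expanding its powers and using the boundedness of $e^{tG}$, we get
$$\|u_k^0-e^{(n-k)G/n_0}\varphi\|\lesssim\big(1+O(n_0^{-2})\big)^n-1\lesssim M_0^{-2},\tag{3.11}$$
with constants independent of $M_0\ge1$.

On a level $j\ge1$, write $\ell=n_{j-1}$, $\tau=n_j$, $\beta=\beta_j$, and omit the superscript $j$. Put
$$t_k=\frac{(k-1-n+\ell)_+}\ell,\qquad\pi_k=\prod_{k\le l<n}(1-\alpha_l)^{-1}.$$
Let $\psi_k=\pi_ke^{(n-k)G/\tau}\varphi$ for $n-\ell\le k\le n$, and $\psi_k=\psi_{n-\ell}$ for smaller $k$. Define
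$$u_k=\beta t_k^3\psi_k,\qquad h_k=\frac{M\beta}{\theta\ell}t_k\psi_k,\qquad e_k=\frac{\sqrt\ell}\lambda\big(W_ju_k+\lambda S_jh_k-\beta t_{k+1}^3e^{-G/\tau}\psi_k\big).$$
All three vanish for $k\le n-\ell$.

Collect the levels into $\mathbf u_k=(u_k^j)_j$ and $\mathbf h_k=(h_k^j)_j$ in $X$, and $\mathbf e_k=((0,e_k^j))_j$ in $Z$. By construction, $\|u_k^j\|\lesssim\beta_j$, $\|\mathbf u_0\|\lesssim1$, and
$$\mathbf u_{k+1}=\alpha_k\mathbf u_0+(1-\alpha_k)(W\mathbf u_k+\lambda S\mathbf h_k-\lambda K^*\mathbf e_k)\qquad(0\le k<n).\tag{3.12}$$

*Step 7: the residual produced by a level.* Put
$$\zeta_k^j=\frac{\langle g,u_k^j\rangle}{\beta_j},\qquad\mathsf d_j(k,l)=\frac{|(k-n+n_j)_+-(l-n+n_j)_+|}{n_j}.$$
We claim that, for $0\le j\le J$,
$$|\zeta_k^j-\zeta_l^j|\gtrsim\mathsf d_j(k,l)\quad(0\le k,l\le n),\qquad\zeta_k^j\gtrsim1\quad(n-n_j\le k\le n).\tag{3.13}$$

First let $j=0$ and $a>0$. Then $1-W_0\asymp1/n$, so $1\ge\zeta_k\ge W_0^k\gtrsim1$. The decrements $\nu_k=\zeta_k-\zeta_{k+1}$ satisfy $\nu_0\ge0$, and we have
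$$1-\zeta_{k+1}=(1-\alpha_k)\big(W_0(1-\zeta_k)+1-W_0\big),$$
$$\nu_k=(1-\alpha_k)W_0\nu_{k-1}+(\alpha_{k-1}-\alpha_k)(1-W_0\zeta_{k-1})\ge0.$$
The product of the factors $(1-\alpha_k)W_0$ over $n/8\le k\le n$ is $\gtrsim1$. The first recursion thus gives $1-\zeta_k\gtrsim1$ for $k\ge n/4$. Since $\alpha_{k-1}-\alpha_k\gtrsim n^{-2}$, the second gives $\nu_k\gtrsim1/n$ for $k\ge n/3$. This proves (3.13) in this case.

In the other cases, put $\tau=n_j$ and $o_k=\zeta_k-\chi((n-k)/\tau)$. Then
$$|o_k|\le\frac1{100}\quad(0\le k\le n),\qquad|o_{k+1}-o_k|\le\frac1{100\tau}\quad(n-2\tau\le k<n).\tag{3.14}$$
Indeed, for $j=0$, (3.10) and (3.11) bound these quantities by $O(M_0^{-2})$ and $O(M_0^{-2}\tau^{-1}+\tau^{-2})$. This fixes $M_0$. For $j\ge1$, we have $o_k=(t_k^3\pi_k-1)\chi((n-k)/\tau)$. The factor $t_k^3\pi_k$ has increments $O(1/\ell)$ and equals $1-O(1/\ell)$ at $k=n$. By the decay of $\chi$, the two quantities are $O(\tau/\ell)$ and $O(1/\ell)$, which suffices for large $\Lambda$.

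By (3.14) and Lemma 2.4, $\zeta_k$ increases by at least $1/(6\tau)$ per step on $[n-2\tau,n]$. Moreover $\zeta_{n-\tau}\ge0.49$, whereas $\zeta_k<0.44$ for $k\le n-2\tau$. This proves (3.13).

*Step 8: the interpolation inequality.* Fix a level $j\ge1$ and times $k,l$, and let $\Delta$ denote the difference between these times. Put
$$d=\mathsf d_{j-1}(k,l)=|t_{k+1}-t_{l+1}|\ge|\Delta t|,\qquad\Gamma=\|\Delta(t^2\psi)\|+d.$$
We have $\|\psi_k\|\lesssim1$ and $\|\Delta\psi\|\lesssim\ell d/\tau$. Also $t_k^2\|\Delta\psi\|\lesssim\Gamma$ and $\|\Delta(t^3\psi)\|\lesssim\Gamma$. Taking the geometric mean of the two bounds involving $\Delta\psi$ gives
$$\|\Delta(t\psi)\|\lesssim d+t_k\|\Delta\psi\|\lesssim(\ell/\tau)^{1/2}\Gamma.$$
If $\Lambda\ge M^2$, then $M/(\theta\sqrt\tau)\le1$, and hence $\|\Delta h\|\lesssim\beta\Gamma/\sqrt\ell$. Furthermore,
$$e_k=\frac\beta{\lambda\sqrt\ell}\Big[\ell(W_j-e^{-G/\tau})t_k^3\psi_k-e^{-G/\tau}\Big(3t_k^2+\frac{2t_k+t_{k+1}}\ell\Big)\psi_k\Big]+\sqrt\ell\,S_jh_k.$$
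Using (3.10) and $\tau^2\ge\ell$, we obtain
$$\|\Delta h\|+\|\Delta e\|\lesssim\frac{\beta\Gamma}{\sqrt\ell},\qquad\|h_k\|+\|e_k\|\lesssim\frac\beta{\sqrt\ell}\lesssim\frac\beta\tau.\tag{3.15}$$
The second estimate is the case $l=0$ of the first.

Now fix $i$ and write $s=s_i$. Consider the following list of points of $H$: the origin and, for $0\le k\le n$,
$$x_k=(\mathbf u_k,0),\qquad y_{k,i}=\big(\mathbf u_k-S\mathbf u_k-\mathbf h_k,\ -s(K\mathbf u_k+\mathbf e_k)\big).$$
Assign the value $(\mathbf h_k,s\mathbf e_k)$ to $x_k$, and the value $0$ to the other entries. Put $Q(u,z)=\theta(K^*Ku,z)$.

Take two entries of the list. Let $\xi$ be their difference and $v$ the difference of their values, with components $\xi^j,v^j$ in $X_j\oplus Z_j$. We claim that
$$\theta^{-1}\|v^j\|^2-\langle v^j,\xi^j\rangle\le\tfrac12\langle Q\xi^{j-1},\xi^{j-1}\rangle\qquad(1\le j\le J).\tag{3.16}$$
This is clear if $v^j=0$, which leaves two cases.

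**Case 1.** The entries are $x_k$ and $x_l$. Direct expansion gives
$$\langle\Delta(t\psi),\Delta(t^3\psi)\rangle=\|\Delta(t^2\psi)\|^2-t_kt_l(\Delta t)^2\langle\psi_k,\psi_l\rangle.$$
By (3.15), the left side of (3.16) is therefore at most
$$\frac{\beta^2}{\theta\ell}\Big[(O(1)-M)\|\Delta(t^2\psi)\|^2+O(Md^2)\Big].$$
Fix $M$ so that the first coefficient is negative. The left side is then at most $O(M\delta^2)\,\theta\beta_{j-1}^2d^2/\ell$. By (3.13), the right side is at least
$$\frac{\theta\beta_{j-1}^2}{4\lambda\ell}\,|\zeta_k^{j-1}-\zeta_l^{j-1}|^2\gtrsim\frac{\theta\beta_{j-1}^2d^2}\ell.$$
So (3.16) holds for small $\delta$.

**Case 2.** One entry is $x_k$ with $k>n-\ell$, and the other is $y_{l,i}$ or the origin. The $X_j$-component of $\xi$ is $O(\beta)$, and it is paired with $h_k=O(M\beta/(\theta\ell))$. The second coordinate of the $Z_j$-component of $\xi$ is $O(\beta/\sqrt\ell)$, and it is paired with $se_k$. By (3.15), the left side of (3.16) is at most
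$$O\Big(\frac{M\beta^2}{\theta\ell}\Big)=O(M\delta^2)\,\frac{\theta\beta_{j-1}^2}\ell.$$
Put $\zeta'=\zeta_l^{j-1}$, or $\zeta'=0$ for the origin. By (3.10) and (3.15) on level $j-1$, we have $\|S_{j-1}u_l^{j-1}+h_l^{j-1}\|\lesssim\beta_{j-1}/\ell$. The right side of (3.16) is therefore at least
$$\frac{\theta\beta_{j-1}^2}{4\lambda\ell}\Big[\big(\zeta_k^{j-1}-\zeta'+O(1/\ell)\big)^2+s^2\zeta'^2\Big]\gtrsim\frac{\theta\beta_{j-1}^2}\ell,$$
because $\zeta_k^{j-1}\gtrsim1$ and $s\ne0$. Again (3.16) holds for small $\delta$.

*Step 9: the mappings.* Since $v^0=0$, summing (3.16) gives $\theta^{-1}\|v\|^2\le\langle v,\xi\rangle+\frac12\langle Q\xi,\xi\rangle$. In particular, coinciding entries have equal values. As $0\le Q\le\theta I$,
$$\langle v+Q\xi,\xi\rangle\ge\frac{\|v\|^2}\theta+\frac{\|Q\xi\|^2}{2\theta}\ge\frac{\|v+Q\xi\|^2}{3\theta}.$$
Lemma 2.3 provides a monotone $3\theta$-Lipschitz mapping $B_i:H\to H$ such that $B_i-Q$ takes the assigned values on the list. Define
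$$A_i(u,z)=B_i(u,z)+\big((S-\theta K^*K)u-s_iK^*z,\ s_iKu\big).$$
The added linear mapping is monotone, because $S-K^*K$ is skew-adjoint. Its norm is $O(n_J^{-1/2})$, which is at most $\theta$ by (3.9). Hence $A_i$ is monotone and $\sigma$-Lipschitz, and $A_i0=0$.

On the list we have
$$A_ix_k=\big(S\mathbf u_k+\mathbf h_k,\ s_i(K\mathbf u_k+\mathbf e_k)\big),$$
so that $x_k-A_ix_k=y_{k,i}$. With $\mathbf u'=\mathbf u_k-S\mathbf u_k-\mathbf h_k$ and $\mathbf z'=K\mathbf u_k+\mathbf e_k$, we also have
$$A_iy_{k,i}=\big(S\mathbf u'+s_i^2K^*\mathbf z',\ s_i(K\mathbf u'-\theta\mathbf z')\big).$$
By (3.8), $Tx_k=(W\mathbf u_k+\lambda S\mathbf h_k-\lambda K^*\mathbf e_k,\,0)$. By (3.12), the points $x_0,\dots,x_n$ are thus the iterates of (1.2) for $C=H$ and $f\equiv x_0$.

Condition (1.3) holds with $p=0$ and $R\lesssim1$. The first coordinate in $Z_J$ of $A_1x_n$ is $s_1\beta_J\zeta_n^J/\sqrt{2\lambda n_J}$. Therefore (3.9) implies
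$$\sigma\mathcal R_n(\sigma)\gtrsim(\delta\sigma/4)^Jn_J^{-1/2}.\tag{3.17}$$

*Step 10: the number of levels.* All four constants are now fixed. If (3.9) fails for $J=0$, take $J=0$ and enlarge $n_0$ to $\lceil\Lambda/\theta^2\rceil$. With a single level, the construction uses only $\|u_0^0\|\lesssim1$ and $\zeta_n^0\gtrsim1$, and both persist for larger $n_0$. So in every case
$$\sigma\mathcal R_n(\sigma)\gtrsim\min\{\sigma,m^{-1/2}\}.\tag{3.18}$$

Let $c_1\le\delta/4$, and let $J$ attain the supremum in $\Phi_m(c_1\sigma)$. If $J=0$, (3.18) is the required bound. If $J\ge1$, comparison with the term $J-1$ gives $(c_1\sigma)^2m^{1/2^J}\ge1$. Hence $\theta^2n_J\gtrsim c_1^{-2}$, so (3.9) holds when $c_1$ is small. Now (3.17) completes the proof. □

Optimizing over the step gives exact exponents.

**Corollary 3.2.** *In the setting of Theorem 3.1,*
$$\inf_{0<\sigma<1}\mathcal R_n(\sigma)\asymp\begin{cases}n^{-1/4}&\text{if }a(1-\rho)>1,\\ n^{-1/8}&\text{if }a=0.\end{cases}$$

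*Proof.* The term $j=1$ in (3.1) gives $\mathcal R_n(\sigma)\ge c_1^2m^{-1/4}$ for every $\sigma$. For $\sigma=m^{-1/4}/c_2$ we have $\Phi_m(c_2\sigma)=m^{-1/2}$, so $\mathcal R_n(\sigma)\le c_2^2m^{-1/4}$. □

The upper bound in (3.1) says nothing when $c_2\sigma>1$. For a fixed step, a separate argument covers the whole range $\gamma<1/L$.

**Theorem 3.3.** *In the setting of Section 1, let $0\le a<b$ be arbitrary and fix $\sigma\in(0,1)$. There are $\kappa_1\ge\kappa_2>0$, both of the form $\log_2(1/\sigma)+O(1)$, such that*
$$(\log n)^{-\kappa_1}\lesssim\mathcal R_n(\sigma)\lesssim(\log n)^{-\kappa_2}\qquad(n\ge2).$$
*The constants in this display may also depend on $\sigma$.*

*Proof.* Fix $t\in(0,1)$, and put $\kappa=\log_2(1/t)$ and $y=2^{-j-1}\log m$. Then $t^jm^{-1/2^{j+1}}=(2/\log m)^\kappa y^\kappa e^{-y}$. Hence $\Phi_m(t)$ has exact order $(\log m)^{-\kappa}$ as $m\to\infty$. Theorem 3.1 gives $\kappa_1=\log_2(1/(c_1\sigma))$, and also $\kappa_2=\log_2(1/(c_2\sigma))$ when $c_2\sigma<1$. It remains to find some $\kappa_2>0$ for every $\sigma<1$.

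Let $M\ge1$ and $\ell>M$ be integers with $\ell^3\le n/2$. Define $E(\cdot)$ as before, and put $E=E(\ell^3)$. Choose $h\in\{\ell,2\ell,\dots,M\ell\}$ with
$$\sum_{n-\ell<k\le n}r_{k-h}^2\le E/M.$$
The interval $(n-\ell^3,n-\ell]$ contains $\gtrsim\ell^2/M$ disjoint blocks of $h$ integers. On one of them, say $\{k_0-h,\dots,k_0-1\}$, the sum of $r_k^2$ is $O(ME/\ell^2)$. By Lemma 2.2(ii),
$$w_h(k_0)\lesssim M^2E/\ell+\ell^3/n.$$
For $k_0\le k\le n$, (2.1) and $\|x_{k+1}-Tx_k\|\le2\alpha_k$ give
$$w_h(k+1)\le w_h(k)-\Psi_k+O(1/n),\qquad\Psi_k=(r_k-r_{k-h})^2-\sigma^2(r_k+r_{k-h})^2.$$
For $k>n-\ell$, use $\Psi_k\ge(1-\sigma^2)r_k^2-4r_kr_{k-h}$. For the other $k$, use $\Psi_k\ge-2\sigma^2(r_k^2+r_{k-h}^2)$; these terms sum to at least $-4\sigma^2(E-E(\ell))$. Summation yields
$$(1+3\sigma^2)E(\ell)\le\big(4\sigma^2+4M^{-1/2}+O(M^2/\ell)\big)E(\ell^3)+O(\ell^3/n).$$
Since $4\sigma^2<1+3\sigma^2$, we can fix $M$, $\ell_*$ and $q\in(0,1)$ such that $E(\ell)\le qE(\ell^3)+O(\ell^3/n)$ for $\ell\ge\ell_*$. Iterate from $\ell_*$ for as long as $\ell^3\le\sqrt n$. By Lemma 2.2(i), for large $n$,
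$$r_n^2\le E(\ell_*)\lesssim q^{\log_3\log n}+n^{-1/2}.\qquad\square$$

The slow rate already occurs on a single problem, independent of $n$.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, there are $L$-Lipschitz monotone mappings $A_1,\dots,A_N$ on a separable Hilbert space with a common zero, and a point $x_0$, such that (1.2) with $C=H$, $\gamma=\sigma/L$ and $f\equiv x_0$ satisfies*
$$\limsup_{n\to\infty}\,(\log n)^{\kappa_1+1}\max_i\|A_ix_n\|>0.$$

*Proof.* For each $l\ge1$, take the example of Theorem 3.1 for $n=2^{2^l}$ and dilate it by $2^{-l}=1/\log_2n$. The mappings vanish at $0$, so their Hilbert direct sums are well defined, monotone and Lipschitz with the same constant. The starting points are square summable, and (1.2) acts on each summand separately. □

*Remark 3.5.* The loss concerns the last iterate. By Lemma 2.2(i), the least residual among the iterates with $n/2\le k\le n$ is $O(n^{-1/2})$ for fixed $\sigma$. One should therefore stop (1.2) by testing the residual, which it computes anyway, rather than after a prescribed number of steps.

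*Remark 3.6.* The construction uses $N\ge2$ only in (3.8). For $N=1$, $\omega_0=0$ and $a=0$, scheme (1.2) is (1.1) and has rate $n^{-1/2}$ [3, 7]. By Corollary 3.2, a second mapping lowers the best exponent available with a constant step from $1/2$ to $1/8$.

*Remark 3.7.* For $0<a(1-\rho)\le1$, Theorem 3.1 only places the best constant-step rate between $n^{-1/4}$ and $n^{-1/8}$. We do not treat steps or weights that vary with $k$, and the lower bounds are not claimed in a fixed finite dimension.

## 4. Numerical example

We illustrate Theorem 3.1 for steps that are powers of the number of iterations. The values below are computed from (3.1), not from simulation.

**Example 4.1.** Let $N=2$, $\omega_0=\omega_1=\omega_2=\frac13$, $\rho=0$ and $\alpha_k=2/(k+3)$, so that $m=n$. Run $n$ iterations with $\gamma L=n^{-\beta}$, where $0<\beta\le\frac12$ is fixed.

For any fixed $c>0$ and large $n$, the terms of $\Phi_n(cn^{-\beta})$ with $j\ge1/\beta$ are at most the term $j=0$. So $c_1$ and $c_2$ affect only constant factors. With constants depending on $\beta$, we get
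$$\mathcal R_n(n^{-\beta})\asymp n^{-e(\beta)}\quad(n\to\infty),\qquad e(\beta)=\min_{j\ge0}\big((j-1)\beta+2^{-j-1}\big).$$

| $\beta$ | $1/2$ | $3/8$ | $1/4$ | $1/8$ | $1/16$ | $1/32$ | $1/64$ |
|---|---|---|---|---|---|---|---|
| $e(\beta)$ | $0$ | $1/8$ | $1/4$ | $1/4$ | $3/16$ | $1/8$ | $5/64$ |

Table 1

The exact exponent $e$ is concave and piecewise linear, with a corner at each of $\frac14,\frac18,\frac1{16},\dots$. It attains its maximum $\frac14$ precisely for $\frac18\le\beta\le\frac14$.
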